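# Sharp Limits on Identifying an Approximately Binary Random Factor in Symmetric Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Y=V+W+U$, where $V$ takes two values a distance $b$ apart with unequal probabilities, $W$ is confined to an interval of length $w$, and $U$ is symmetric and independent of $(V,W)$. All three distributions are unknown and only $Y$ is observed. Dong and Lewbel (2009) identify this model when $w=0$. We determine how large $w$ can be. If $W$ is independent of $V$, the two probabilities and the two conditional distributions of $Y$ are identified when $w<b$. If $W$ may depend on $V$ and $w$ is known, they are identified when $w<b/3$. Both statements fail at equality.

We also bound the minimax risk for the probabilities and the difference in means, for fixed $w>0$, compact parameter sets inside these regions, and a bound on one absolute moment of $U$. The risk is $n^{-1/2}\exp[\Theta(\log n/\log\log n)]$ in the first case and $\exp[-\Theta(\log n/\log\log n)]$ in the second. In the first case a sufficiently high exponential moment of $U$ restores rate root $n$, and we find the critical exponent.

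*JEL Codes:* C14, C21

*Keywords:* Unobserved Factor, Mixture Model, Symmetric Errors, Nonparametric Identification, Minimax Lower Bound

## 1 Introduction

We ask how far the model of Dong and Lewbel (2009) can be enlarged before its two main properties, point identification and root $n$ estimation, are lost. In their basic model an outcome is the sum of an unobserved asymmetric binary factor and an independent symmetric error. The two latent types therefore have outcome distributions that are symmetric and are translates of one another. A small skewed omitted variable, or a little heterogeneity in the effect of the factor, violates these restrictions.

To allow for such departures, write
$$Y=h+bD+W+U. \tag{1}$$
Here $D\in\{0,1\}$ is the unobserved type, $V=h+bD$ is the binary factor, and $U$ is symmetric and independent of $(D,W)$. The new term $W$ can have any distribution on $[0,w]$. The variance of $U$ may be arbitrarily large or infinite, so the two types can overlap heavily.

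One might expect every $w>0$ to give only partial identification. Instead, point identification survives up to a sharp threshold. When the types have unequal probabilities, we recover those probabilities and the whole distribution of $Y$ for each type if $w<b$ and $W$ is independent of $D$. If $W$ can depend on $D$ in any way and $w$ is known, we recover them if $w<b/3$. Examples show that neither constant can be improved. If $W$ can also depend on $U$, no positive $w$ is allowed.

Root $n$ estimation is more fragile. Suppose $U$ is restricted only by symmetry and a bound on one absolute moment, such as the ninth. Then for any $w>0$ no estimator attains rate root $n$ uniformly, even with $W$ independent of $D$. We give upper and lower bounds on compact parameter sets that agree up to a constant in the exponent. In the independent case we also show which exponential moments of $U$ bring back rate root $n$.

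The case $w=0$ was also studied by Bordes, Mottelet and Vandekerkhove (2006) and by Hunter, Wang and Hettmansperger (2007). The latter reduce identification to asking when the difference of two latent factors is symmetric. We start from that reduction, and our main counterexample uses the kind of cancellation found in their exceptional three point distributions. Our estimator adapts the Fourier contrast of Butucea and Vandekerkhove (2014). Delaigle and Hall (2016) allow unknown symmetric noise and a general signal, but require the signal to have no symmetric component. Our signal $V+W$ may have one, and its own distribution need not be identified.

Other work uses gaps in the support of the signal together with normal noise. Schwarz and Van Bellegem (2010) identify an unknown noise variance in this way. Aragam and Yang (2023) and Tai and Aragam (2023) study mixtures whose components are compactly supported distributions convolved with a normal. For two such components, Tai and Aragam obtain a sample complexity equivalent to our rate for dependent $W$. Our lower bound in that case is an analogue of theirs, and what we add is that the rate is attained when the noise is an unknown symmetric variable. To our knowledge the identification thresholds and the rates for independent $W$ are new.

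Section 2 gives the identification results and counterexamples. Sections 3 and 4 treat rates of convergence. Sections 5 and 6 discuss covariates and additional types. Proofs are in the appendices.

## 2 Identification

ASSUMPTION A1: Equation (1) holds with $b>0$ and $p=\Pr(D=0)\in(0,1)$. The variable $W$ takes values in $[0,w]$. The variable $U$ is symmetric about zero and independent of $(D,W)$.

A *structure* consists of $h$, $b$, and the distribution of $(D,W,U)$. A quantity is identified in a class if any two structures in the class that give the same distribution of $Y$ agree on it. Let $q=1-p$ and $Z=h+bD+W$. Let $F_d$ be the distribution of $Y$ given $D=d$, and define
$$\mu=E(Z\mid D=1)-E(Z\mid D=0).$$
When $U$ has a mean, $\mu$ is the difference between the mean outcomes of the two types.

THEOREM 1: Fix $w\ge0$ and consider the structures satisfying Assumption A1.

(a) In the class with $b>3w$, the probability $p$ is identified. If $p\ne1/2$, then $F_0$, $F_1$ and $\mu$ are also identified.

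(b) If $w>0$, there are two structures with $b=3w$ and $p\neq 1/2$ that give the same distribution of $Y$ but have different values of $p$ and different values of $\mu$.

Part (a) requires no moments or smoothness of $U$, and the characteristic function of $U$ may have zeros. The distributions $F_0$ and $F_1$ may be skewed and may differ in shape. If the distribution of $U$ were known, $b>2w$ would suffice, since the widest gap in the support of $Z$ would separate the types. Part (b) shows that this is not enough when only symmetry is known.

The example for part (b), scaled so that $w=1$ and $b=3$, is as follows.

| | First structure | Second structure |
|---|---|---|
| $h$ | $0$ | $1/2$ |
| Values of $Z$ | $0,\ 1,\ 3,\ 4$ | $1/2,\ 3/2,\ 7/2$ |
| Probabilities | $(2,5,2,1)/10$ | $(2,1,1)/4$ |
| Values of $U$ | $-1/2,\ 1/2$ | $-1,\ 0,\ 1$ |
| Probabilities | $(1,1)/2$ | $(1,3,1)/5$ |
| $p$ | $7/10$ | $3/4$ |
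| $\mu$ | $55/21$ | $8/3$ |

In both structures $Y$ takes the values $-1/2,1/2,\dots,9/2$ with probabilities $(2,7,5,2,3,1)/20$. Adding the same independent normal variable to both errors gives an example with smooth densities.

A somewhat stronger relative bound removes the need to know $w$.

COROLLARY 1: In the class of structures that satisfy Assumption A1 for some $w\le b/5$ and have $p\ne1/2$, the quantities $p$, $F_0$, $F_1$ and $\mu$ are identified.

We next consider a $W$ that is unrelated to type.

ASSUMPTION A2: $W$ is independent of $D$.

Under Assumption A2 we have $\mu=b$. The model is then that of Dong and Lewbel with the possibly asymmetric error $W+U$.

THEOREM 2: In the class of structures that satisfy Assumptions A1 and A2 for some $w<b$ and have $p\ne1/2$, the quantities $p$, $b$, $F_0$ and $F_1$ are identified. If $w=b$ is allowed, $p$ is not identified.

Independence of $W$ from $U$ cannot also be given up.

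THEOREM 3: Weaken Assumption A1 by requiring $U$ to be independent only of $D$. For all $w>0$, $b>0$ and $p\in(0,1)$, some structure with these values gives the same distribution of $Y$ as a structure with $W=0$, the same $b$, and a different $p$.

The critical values of $w/b$ under the three dependence assumptions are therefore $1$, $1/3$ and $0$.

## 3 Estimation

Let $Y_1,\dots,Y_n$ be independent draws of $Y$.

ASSUMPTION A3: The constants $w>0$ and $H\ge0$ are known, and $|h|\le H$. The pair $(p,b)$ lies in a known nonempty compact set $\Omega\subset\{0<p<1,\ p\ne1/2,\ b>w\}$ that is the closure of its interior.

Fix $r\ge1$ and $M>0$. Let $\mathcal D$ be the class of structures that satisfy Assumptions A1 and A3 and have $E|U|^r\le M$. Let $\mathcal I$ be the subclass that also satisfies Assumption A2. For any class $\mathcal C$, define
$$R_n(\mathcal C)=\inf_{(\widehat p,\widehat\mu)}\ \sup_{\mathcal C}\ E\big(|\widehat p-p|+|\widehat\mu-\mu|\big).$$

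Write $\varphi_X$ for the characteristic function of a variable $X$, and $\widehat\varphi$ for the empirical characteristic function of $Y$. Symmetry of $U$ gives $\varphi_Y(t)\varphi_Z(-t)=\varphi_Y(-t)\varphi_Z(t)$. For a candidate distribution of $(D',Z')$ we therefore set
$$Q_n=\big\|\widehat\varphi(t)\varphi_{Z'}(-t)-\widehat\varphi(-t)\varphi_{Z'}(t)\big\|_{L^2(\Gamma)}, \tag{2}$$
where $\Gamma=[-\tau,\tau]$ and $\tau=M^{-1/r}/2$.

List a countable, weakly dense set of the candidates allowed by the class. Take the first whose criterion is within $1/n$ of the infimum, and report its $p$ and $\mu$. We use this estimator to establish what is attainable and make no claim about its computational cost.

THEOREM 4: Let Assumption A3 hold and put $\ell_n=\log n/\log\log n$. There are positive constants $c$ and $C$, depending on $w,\Omega,H,r,M$, such that the following hold for all large $n$.

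(a) If $b>3w$ throughout $\Omega$, then
$$e^{-C\ell_n}\le R_n(\mathcal D)\le e^{-c\ell_n}.$$

(b) Without that additional restriction,
$$n^{-1/2}e^{c\ell_n}\le R_n(\mathcal I)\le n^{-1/2}e^{C\ell_n}.$$

The estimator based on (2) satisfies both upper bounds. The lower bounds hold for $p$ and $\mu$ separately, and they hold even when $U$ has one suitably chosen known distribution.

The factor $e^{c\ell_n}$ grows faster than every power of $\log n$ and more slowly than every positive power of $n$. So an independent $W$, however small its range, rules out rate root $n$ but leaves the exponent $1/2$ intact. A $W$ that depends on type rules out every polynomial rate.

## 4 The Tails of U

The proof of Theorem 2 locates a complex zero of the characteristic function of $V$. Its distance from the real axis is
$$\lambda(p,b)=\frac{|\log(p/q)|}{b}.$$
The loss in Theorem 4(b) comes from extrapolating to this zero. When the tails of $U$ are thin enough, $\widehat\varphi$ has finite variance near the zero and no extrapolation is needed. Let $\lambda^*=\max_\Omega\lambda$.

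THEOREM 5: Let Assumptions A1, A2 and A3 hold.

(a) If $a>2\lambda^*$ and $M<\infty$, then $R_n=O(n^{-1/2})$ on the class with $Ee^{a|U|}\le M$.

(b) If $0<a<2\lambda^*$, then $\sqrt n\,R_n\to\infty$ on the class in which $U$ has the known logistic density $ae^{-au}/(1+e^{-au})^2$.

The logistic distribution in (b) has exponential moments of every order below $a$. The threshold $2\lambda^*$ in (a) therefore cannot be lowered.

## 5 Extension: Omitted or Misspecified Covariates

Suppose $Y=m(X,D)+U$, where $U$ is symmetric and independent of $(X,D)$, and neither $X$ nor $D$ is observed. Suppose also that $m(X,d)$ lies in $[h+bd,\,h+bd+w]$ for $d=0,1$, with $w$ known, $b>3w$ and $p\ne1/2$. Theorem 1 then identifies $p$, $F_0$ and $F_1$, whatever the dependence between $D$ and $X$. If $D$ is a treatment assigned independently of $X$, then $F_0$ and $F_1$ are the potential outcome distributions. Average and quantile treatment effects are thus identified although effects are heterogeneous and treatment status is unobserved.

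Next suppose $Y=m(X)+bD+U$, with $X$ observed and $X$, $D$, $U$ mutually independent. For this model Dong and Lewbel propose a two step estimator with a uniformly consistent first step. Let $\widetilde m$ instead be any fixed function such that $m-\widetilde m$ takes values in $[h,h+w]$. Then $Y-\widetilde m(X)$ satisfies Assumptions A1 and A2. Under the conditions of Theorem 5(a), $p$ and $b$ can be estimated at rate root $n$ from these misspecified residuals.

Jin, Mackey and Syrgkanis (2025) use independence in a related way, to make the bias of a residual cumulant a high power of the first step error. Here that error need not tend to zero.

## 6 More Than Two Types

The argument for Theorem 1 extends to additional types, though without a sharp constant. Consider structures $Y=V+W+U$ in which $V$ has at most $K$ support points, all in a fixed bounded interval. As before, $W\in[0,w]$ may depend on $V$, and $U$ is symmetric about zero and independent of $(V,W)$. Label the types in increasing order of $V$.

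THEOREM 6: Let $V$ have $K\ge3$ support points $x_1,\dots,x_K$ whose differences $x_i-x_j$, $i\ne j$, are all distinct. Assume that whenever an independent $V'$ has at most $K$ support points and $V-V'$ is symmetric about zero, $V'$ has the distribution of $V$. Then there is a $w_0>0$ with the following property. For $w\le w_0$, any structure with this $V$ has the same type probabilities and type specific distributions of $Y$ as every structure giving the same distribution of $Y$.

The assumption on $V-V'$ is the identification condition of Hunter, Wang and Hettmansperger (2007) for $w=0$. They show that when $K=3$ it fails only on a set of measure zero.

## 7 Conclusions

An asymmetric binary factor remains identified in unknown symmetric noise after a bounded variable of unknown distribution is added. The range of that variable can be anything less than the gap between the types if it is independent of type. Otherwise it can be anything up to a known bound below one third of the gap. Neither limit can be relaxed. Uniform root $n$ estimation is lost under a polynomial moment bound. In the independent case it is recovered under an exponential moment bound of order above $2\lambda^*$.

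We have not determined the exact constants in the exponents of Theorem 4, or the boundary case $a=2\lambda^*$ of Theorem 5. The best constant in Corollary 1, which lies between $1/5$ and $1/3$, is also open.

## 8 Appendix A: Proofs of Identification Results

Primes refer to a second structure, whose variables are taken to be independent of those of the first. Put $S=Z-Z'$ and
$$\Delta(t)=Ee^{itS}-Ee^{-itS}=\varphi_Z(t)\varphi_{Z'}(-t)-\varphi_Z(-t)\varphi_{Z'}(t).$$
Since $S$ is bounded, $\Delta$ is entire. The following is the reduction of Hunter, Wang and Hettmansperger (2007).

LEMMA 1: If the two structures give the same distribution of $Y$, then $\Delta\equiv0$, so $S$ is symmetric about zero.

PROOF: For real $t$ near zero, $\varphi_U$ and $\varphi_{U'}$ are real and positive. Hence $\varphi_Z\overline{\varphi_{Z'}}=|\varphi_Y|^2/(\varphi_U\varphi_{U'})$ is real there. So $\Delta$ vanishes on an interval, and therefore everywhere. ∎

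PROOF of Theorem 1: Part (b) follows from the table in Section 2 and the identity
$$(2+5x+2x^3+x^4)(1+x)=(2+x+x^3)(1+3x+x^2).$$

For part (a), take two structures with the same distribution of $Y$. Let $z^+$ be the largest support point of $Z$ and $z^-$ the smallest support point of $Z'$. The largest support point of $S$ is $L=z^+-z^-$, and
$$L-S=(z^+-Z)+(Z'-z^-). \tag{3}$$
Both terms are nonnegative. The first is at most $w$ when $D=1$, and at least $b-w>2w$ when $D=0$. The second is at most $w$ when $D'=0$, and at least $b'-w>2w$ when $D'=1$. Up to null sets, therefore,
$$A:=\{D=1,D'=0\}=\{S\ge L-2w\}.$$
By Lemma 1, $L$ is also the largest support point of $-S$. Exchanging the structures gives
$$A':=\{D=0,D'=1\}=\{-S\ge L-2w\}.$$
Symmetry of $S$ now yields $E(e^{itS};A)=E(e^{-itS};A')$.

Define $a_d(t)=E(e^{itZ};D=d)$, and define $a_d'$ likewise. For real $t$ the last equality reads $a_1\overline{a_0'}=\overline{a_0}\,a_1'$. Near zero put $\rho_d=a_d'/a_d$, so that
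$$\overline{\rho_0}=\rho_1. \tag{4}$$
At $t=0$ this gives $p'/p=q'/q$, and hence $p'=p$.

The contributions of $A$ and $A'$ to $Ee^{itS}$ are complex conjugates, and $Ee^{itS}$ is real. The remaining contribution,
$$a_0\overline{a_0'}+a_1\overline{a_1'}=|a_0|^2\rho_1+|a_1|^2\overline{\rho_1},$$
must therefore be real. So $(|a_0|^2-|a_1|^2)\operatorname{Im}\rho_1=0$. If $p\ne1/2$, the first factor is nonzero near zero. Then $\rho_1$ is real, and (4) gives $\rho_0=\rho_1$.

It follows that $a_d'\varphi_Z=a_d\varphi_{Z'}$ near zero, and by analyticity everywhere. Outside the discrete set of zeros of $\varphi_Z\varphi_{Z'}$,
$$a_d\varphi_U=\frac{a_d}{\varphi_Z}\varphi_Y=\frac{a_d'}{\varphi_{Z'}}\varphi_Y=a_d'\varphi_{U'}. \tag{5}$$
By continuity the outer terms agree for all real $t$. They are the Fourier transforms of $\Pr(D=d)F_d$ and $\Pr(D'=d)F_d'$, so $F_d=F_d'$. Finally, $i\mu$ is the logarithmic derivative at zero of $a_1/a_0=a_1'/a_0'$. ∎

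PROOF of Corollary 1: Take two structures with the same distribution of $Y$, ordered and scaled so that $b'\le b=1$.

If $b'>1/3$, both $b-w$ and $b'-w'$ exceed $w+w'$. The preceding proof then applies with $w+w'$ in place of $2w$.

If $b'\le1/3$, the range of $Z'$ is at most $2/5$. By (3), $L-S\le3/5$ when $D=1$ and $L-S\ge4/5$ when $D=0$. So $\{D=1\}=\{S\ge L-3/5\}$, and in the same way $\{D=0\}=\{-S\ge L-3/5\}$. Symmetry gives $p=1/2$, which is excluded. ∎

PROOF of Theorem 2: For $W\in[0,w]$ and complex $t$ with $w|\operatorname{Re}t|<\pi$, taking the real part of $e^{-iw\operatorname{Re}t/2}\varphi_W(t)$ shows that
$$|\varphi_W(t)|\ge e^{-w|\operatorname{Im}t|}\cos(w\operatorname{Re}t/2)>0. \tag{6}$$

Take any two structures in the class, ordered so that $b'\le b$. Put
$$\zeta=\frac{\pi+i\log(q/p)}{b},\qquad \beta=\frac{b'}{b}\in(0,1].$$
Then $e^{ib\zeta}=-p/q$. So $\varphi_Z(\zeta)=0$ and $p+qe^{-ib\zeta}=(p-q)/p$. Consequently
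$$|\Delta(\zeta)|=\big|e^{i\zeta(h'-h)}\varphi_W(-\zeta)\varphi_{W'}(\zeta)\big|\cdot\frac{|p-q|}{p}\cdot\big|p'+q'(p/q)^\beta e^{i\pi\beta}\big|. \tag{7}$$
Both $w$ and $w'$ are less than $b$, so the first factor is positive by (6). The second is positive because $p\ne1/2$.

If the structures give the same distribution of $Y$, Lemma 1 forces the third factor to vanish. Its imaginary part gives $\beta=1$, and its real part then gives $p'=p$. The characteristic function of $F_0$ is $\varphi_Y(t)/(p+qe^{ibt})$, whose denominator has no real zero. The distribution $F_1$ is the translate of $F_0$ by $b$.

When $w=b$, let $W=b\widetilde D$, where $\widetilde D$ is an independent binary variable. Take $\Pr(D=0)=1/3$ and $\Pr(\widetilde D=0)=1/4$. Exchanging $D$ and $\widetilde D$ changes $p$ and leaves $Y$ unchanged. ∎

PROOF of Theorem 3: Let $U$ have the standard logistic density $g$, and let $G_p$ be the distribution function of $Y_p=bD+U$. The logarithmic derivative of $g$ is bounded. So there are positive constants $c$ and $C$ such that, for all $y$ and $p'$,
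$$|G_p(y)-G_{p'}(y)|\le C|p-p'|g(y),\qquad |G_{p'}(y\pm w/2)-G_{p'}(y)|\ge c\,g(y).$$
For $p'\ne p$ close to $p$ it follows that $G_{p'}(y-w/2)\le G_p(y)\le G_{p'}(y+w/2)$. Hence
$$W=G_{p'}^{-1}(G_p(Y_p))-Y_p+w/2$$
lies in $[0,w]$. With $h=-w/2$, the variable $h+bD+W+U$ has distribution function $G_{p'}$. ∎

PROOF of Theorem 6: Suppose the conclusion fails for a sequence of pairs of structures with $w\to0$. Along a subsequence, $V'$ converges weakly to a distribution with at most $K$ support points. Lemma 1 uses only boundedness of $Z$ and $Z'$, so it applies here. By the assumption on $V$, the limit is the distribution of $V$. Thus $V'$ eventually has exactly $K$ support points, and they converge to $x_1,\dots,x_K$.

When the two types are $(i,j)$, the variable $S$ is within $o(1)$ of $x_i-x_j$. For $i\ne j$ these differences are distinct and nonzero. So for a small fixed $s>0$, this event eventually equals $\{|S-(x_i-x_j)|<s\}$. As in (4), symmetry of $S$ gives $\overline{\rho_j}=\rho_i$ for all $i\ne j$.

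Using a third index shows that all the $\rho_i$ are equal. The argument leading to (5) then shows that the type probabilities and type specific distributions agree, a contradiction. ∎

## 9 Appendix B: Rates of Convergence

Here $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$ or on the degrees $J$ and $N$ below. Assumption A3 gives a constant $B$ with $|Z|\le B$.

We use the following fact repeatedly. For a fixed interval $I$ and radius $R\ge1$, every polynomial $P$ of degree at most $J$, where $J\ge1$, satisfies
$$\sup_{|t|\le R}|P(t)|\le C^J\|P\|_{L^2(I)}. \tag{8}$$
To see this, expand $P$ in the orthonormal Legendre polynomials of $I$, which grow at most geometrically in the degree on bounded sets. By Cauchy's estimate, (8) also bounds the coefficients of $P$.

### Upper bounds

The first lemma is a standard extrapolation argument; compare Demanet and Townsend (2019).

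LEMMA 2: For fixed $R\ge\max(1,\tau)$ and every $J\ge1$,
$$\sup_{|t|\le R}|\Delta(t)|\le C^J\big(\|\Delta\|_{L^2[-\tau,\tau]}+1/J!\big).$$

PROOF: We have $|\Delta^{(j)}(0)|\le2(2B)^j$. So the Taylor polynomial of degree $J-1$ is within $C^J/J!$ of $\Delta$ on the disc. Apply (8) to that polynomial. ∎

The next lemma is a stable form of Theorem 1. It needs a further idea, because an extreme support point may carry almost no mass.

LEMMA 3: Let $b>3w$ throughout $\Omega$. For two structures in $\mathcal D$, put $\varepsilon=\sup_{|t|\le1}|\Delta(t)|$. Then for every $N\ge1$,
$$|p-p'|+|\mu-\mu'|\le C\sqrt\eta,\qquad \eta=C\big(e^{-cN}+C^N(N+1)!\,\varepsilon\big).$$

PROOF: Let $s=(\min_\Omega b-3w)/2>0$. Let $f(x)$ be either $1$ or $x+2B$. Both are nonnegative on $[-2B,2B]$. We first show that for every real $x_0$,
$$E[f(S);S\ge x_0]\le E[f(-S);-S>x_0-s]+\eta, \tag{9}$$
and that the same holds with $S$ and $-S$ exchanged.

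Let $P(x)$ be the probability that a binomial proportion, with $N$ trials and success probability $(x+2B)/(4B)$, is at least $(x_0-s/2+2B)/(4B)$. This is a polynomial of degree at most $N$, with values in $[0,1]$ on $[-2B,2B]$. On that interval Hoeffding's inequality gives
$$1\{x\ge x_0\}-e^{-cN}\le P(x)\le1\{x>x_0-s\}+e^{-cN}.$$
By (8), the coefficients of $fP$ are at most $C^N$ in absolute value. Also $|ES^j-E(-S)^j|=|\Delta^{(j)}(0)|\le j!\,\varepsilon$. These bounds prove (9). We may take $\eta\ge\varepsilon$.

Put $\kappa=2\sqrt\eta$. We may assume $\kappa<\min_\Omega\min(p,q)$, since otherwise the lemma is trivial. Choose quantiles $z^+$ and $z^-$ with
$$\Pr(Z>z^+)\le\kappa\le\Pr(Z\ge z^+),\qquad \Pr(Z'<z^-)\le\kappa\le\Pr(Z'\le z^-).$$
Then $z^+\ge h+b$ and $z^-\le h'+w$. Let $L=z^+-z^-$, and let $A=\{D=1,D'=0\}$ and $A'=\{D=0,D'=1\}$ as before.

Since $\Pr(S\ge L)\ge\kappa^2>\eta$, inequality (9) gives $\Pr(-S>L-s)>0$. On $A'$, the variable $-S$ is within $2w$ of its largest support point. Hence
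$$A'\subset\{-S\ge L-s-2w\}.$$
If $Z\le z^+$ and $Z'\ge z^-$ and $A$ does not occur, the decomposition (3) gives $L-S\ge\min(b,b')-w\ge2w+2s$. Hence
$$\{S>L-2s-2w\}\subset A\cup\{Z>z^+\}\cup\{Z'<z^-\}.$$
Combining these inclusions with the exchanged form of (9) gives
$$E[f(-S);A']\le E[f(S);A]+C\sqrt\eta.$$
Exchanging the structures gives the reverse inequality.

With $f=1$ we obtain $|p-p'|=|pq'-qp'|\le C\sqrt\eta$. Now let $m_d=E(Z\mid D=d)$ and $y_d=m_d-m_d'$. We have
$$E(S;A)=qp'(m_1-m_0'),\qquad E(-S;A')=pq'(m_1'-m_0),$$
so the other choice of $f$ gives $|y_0+y_1|\le C\sqrt\eta$. From $2|ES|\le\varepsilon$ we get $|py_0+qy_1|\le C\sqrt\eta$. Since $|p-q|$ is bounded away from zero, $|y_0|+|y_1|\le C\sqrt\eta$. ∎

PROOF of the upper bounds in Theorem 4: Let the primed structure be the selected candidate. At the true distribution, $Q_n\le C\|\widehat\varphi-\varphi_Y\|_{L^2(\Gamma)}$. Replacing $\widehat\varphi$ by $\varphi_Y$ inside the norm in (2) produces $\varphi_U\Delta$. Since $Q_n$ is weakly continuous in the candidate, the triangle inequality gives
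$$E\|\varphi_U\Delta\|_{L^2(\Gamma)}\le C\,E\|\widehat\varphi-\varphi_Y\|_{L^2(\Gamma)}+1/n\le Cn^{-1/2}. \tag{10}$$

On $\Gamma$ we have $\varphi_U(t)\ge1-|t|E|U|\ge1/2$. Apply Lemma 2 with the least $J$ such that $J!\ge n$. Then $J\sim\ell_n$, and for any fixed $R$,
$$E\sup_{|t|\le R}|\Delta(t)|\le n^{-1/2}e^{C\ell_n}. \tag{11}$$

For part (a), use Lemma 3 with $N=\lfloor\ell_n/4\rfloor$. Since $(N+1)!=n^{1/4+o(1)}$, we have $E\eta\le e^{-c\ell_n}$. Jensen's inequality completes the bound.

For part (b), order the two structures so that $b'\le b$, which does not change $|\Delta|$. Under Assumption A3 the first two factors in (7) are bounded away from zero, and so is $\beta$. The imaginary part of the expression in the third factor gives $1-\beta\le C\sin(\pi\beta)\le C|\Delta(\zeta)|$. Its real part then gives $|p'-q'p/q|\le C|\Delta(\zeta)|$. Thus
$$|p-p'|+|b-b'|\le C|\Delta(\zeta)|. \tag{12}$$
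The point $\zeta$ stays in a bounded set, so (11) applies. ∎

PROOF of Theorem 5(a): Use (2) with area measure on the rectangle
$$\Gamma=\Gamma_1=\{|\operatorname{Re}t|\le\pi/w+1,\ |\operatorname{Im}t|\le a/2\}.$$
On this set $E|\widehat\varphi(t)-\varphi_Y(t)|^2\le Ee^{a|Y|}/n$ and $\varphi_U$ is even, so (10) still holds. The smaller rectangle $\Gamma_0=\{|\operatorname{Re}t|\le\pi/w,\ |\operatorname{Im}t|\le\lambda^*\}$ contains every possible $\zeta$. Let $\Gamma_x$, $0\le x\le1$, interpolate linearly between the two.

Consider the analytic functions $\varphi$ on $\{|\operatorname{Im}t|<a\}$ with $|\varphi|\le M$ and $\varphi(0)=1$. They form a compact set by Montel's theorem, and $\varphi_U$ is one of them. The quantity
$$\max_{0\le x\le1/2}\ \min_{t\in\partial\Gamma_x}|\varphi(t)|$$
is continuous in $\varphi$. It is positive, because $\varphi$ has finitely many zeros in $\Gamma_1$ and the boundaries are disjoint. It is therefore at least some $c>0$ throughout the set.

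The mean value inequality bounds $|\varphi_U\Delta|$ on $\Gamma_{1/2}$ by $C\|\varphi_U\Delta\|_{L^2(\Gamma)}$. Divide by $\varphi_U$ on a boundary where $|\varphi_U|\ge c$, and apply the maximum principle to $\Delta$. This gives $\sup_{\Gamma_0}|\Delta|\le C\|\varphi_U\Delta\|_{L^2(\Gamma)}$. Now use (10) and (12). ∎

### Lower bounds

We use Le Cam's two point method (Tsybakov 2009, Chapter 2). Suppose two densities of $Y$ satisfy $\chi^2=\int(f_1-f_0)^2/f_0\le1/n$. The distributions of the two samples are then at total variation distance at most $\frac12\sqrt{e-1}<1$. So the minimax absolute error for any scalar parameter is at least a constant times the difference between its two values.

Throughout, the baseline structure has $h=0$ and $(p,b)$ in the interior of $\Omega$. Its $W$ is independent of $D$ and has the uniform density $u_0$ on $[0,w]$. For a function $k$, write $\widetilde k(t)=\int e^{itx}k(x)\,dx$.

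PROOF of the lower bounds in Theorem 4: Choose an integer $\nu$ with $2\nu>r+1$. Let $U$ have density $g$ proportional to $[\sin(\alpha u)/(\alpha u)]^{2\nu}$, with $\alpha$ large enough that $E|U|^r\le M$. Then $\varphi_U$ vanishes outside $[-T,T]$, where $T=2\nu\alpha$. Averaging $g$ over an interval shows that the baseline density satisfies $f_0(y)\ge c(1+|y|)^{-2\nu}$.

Consider an alternative with the same $U$, and let $\sigma$ be the change in $\varphi_Z$. Since $u^jg(u)$ is square integrable for $j\le\nu$, Plancherel's theorem and the Leibniz rule give
$$\chi^2\le C\int(1+y^{2\nu})(f_1-f_0)^2\,dy\le C\max_{0\le j\le\nu}\ \sup_{[-T,T]}|\sigma^{(j)}|^2. \tag{13}$$

*Part (a).* We match moments, as is usual for mixtures (see Wu and Yang 2020). Let $u_1$ be the uniform density on $[b,b+w]$, and let $P_j$ be the orthonormal Legendre polynomials of $[0,w]$. Define
$$k(x)=1\{0\le x\le w\}\sum_{j<J}P_j(x)\int P_j(y)u_1(y)\,dy.$$
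Then $k$ and $u_1$ have the same moments of orders $0,\dots,J-1$. Also $\|k\|_\infty\le C_1^J$ for some $C_1>1$.

Put $\delta=(2C_1)^{-J}$ and give $Z$ the density $(pu_0+\delta k)+(q-\delta)u_1$, where the first term belongs to type 0. For large $J$ this defines a structure in $\mathcal D$, with $p$ replaced by $p+\delta$. Neither $EZ$ nor $E(Z\mid D=1)$ has changed, so their difference $E(Z\mid D=1)-EZ=p\mu$ has not changed. Thus $\mu$ has changed by $b\delta/(p+\delta)$.

Because the moments match, $|\sigma|\le C^J/J!$ on the disc of radius $T+1$. Take $J=\lceil\ell_n\rceil$, so that $J!=n^{1+o(1)}$. Cauchy's estimate and (13) give $\chi^2\le1/n$ for large $n$, while $\delta\ge e^{-C\ell_n}$.

*Part (b).* The alternative has parameters $(p+\delta,b+\delta)$ and an independent $W$ with density $u_0+\delta k$, where $k$ is to be chosen. Put
$$v_\delta(t)=p+\delta+(q-\delta)e^{i(b+\delta)t}.$$
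Fix $w_1\in(0,w]$ with $w_1T<\pi$. Let $\psi$ be the density on $(0,w_1)$ proportional to $\exp[-1/x-1/(w_1-x)]$. Cauchy's estimate gives the standard bound $\|\psi^{(j)}\|_\infty\le C^{j+1}(j!)^2$. By (6), $\widetilde\psi$ has no zero on $[-T,T]$. Neither does $v_0$, since $p\ne1/2$. Therefore
$$G_\delta=-\frac{\widetilde u_0\,(v_\delta-v_0)}{\delta\,v_\delta\,\widetilde\psi}$$
is analytic and bounded, uniformly in small $\delta>0$, inside a fixed ellipse with foci $\pm T$. It satisfies $G_\delta(0)=0$, and $G_\delta(-t)=\overline{G_\delta(t)}$ for real $t$.

If a function is analytic and bounded by $C$ inside such an ellipse, with semiaxes summing to $\rho T$, its $j$th Chebyshev coefficient on $[-T,T]$ is at most $2C\rho^{-j}$ in modulus (Trefethen 2013, Theorem 8.1). Truncate the Chebyshev series of $G_\delta$ at degree $J$ and subtract the value of the truncation at zero. The result has the form
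$$P(t)=\sum_{j=1}^J c_j(-it)^j$$
with real $c_j$, and $|P-G_\delta|\le Ce^{-cJ}$ inside a smaller ellipse with the same foci. By (8), $|c_j|\le C^J$.

Let $k=\sum_{j=1}^Jc_j\psi^{(j)}$. This function is real, is supported in $[0,w]$, integrates to zero, and satisfies $\|k\|_\infty\le C^J(J!)^2$. Moreover
$$\sigma=v_\delta(\widetilde u_0+\delta\widetilde k)-v_0\widetilde u_0=\delta\,v_\delta\,\widetilde\psi\,(P-G_\delta).$$
Cauchy's estimate and (13) give $\chi^2\le C_2^2\delta^2e^{-2c_0J}$ for some positive constants $C_2$ and $c_0$.

Take $J=\lfloor\ell_n/5\rfloor$ and $\delta=n^{-1/2}e^{c_0J}/C_2$. Then $\chi^2\le1/n$. Also $\delta\to0$ and $\delta\|k\|_\infty\le n^{-1/10+o(1)}$, so the alternative belongs to $\mathcal I$ for large $n$. Both $p$ and $\mu=b$ have changed by $\delta$. ∎

PROOF of Theorem 5(b): In the manner of Chamberlain (1986), we construct submodels with arbitrarily small information. Choose the baseline so that $a<2\lambda(p,b)$. Let $g$ be the logistic density in the theorem, and let $\mathcal H$ be the Hilbert space with norm $\|e\|^2=\int e^2/g$.

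Translation by $x$ has operator norm at most $\exp(a|x|/2)$ on $\mathcal H$. Define $\mathcal Te=pe+qe(\cdot-b)$. Since
$$\min(p/q,q/p)\exp(ab/2)=\exp[(a/2-\lambda)b]<1,$$
a Neumann series shows that $\mathcal T$ has a bounded inverse on $\mathcal H$. Both $\mathcal T$ and its inverse preserve integrals.

Let $\Lambda$ be the distribution function of $g$. From $g=a\Lambda(1-\Lambda)$ it follows by induction that $g^{(j)}/g$ is a polynomial in $\Lambda$ of exact degree $j$. Polynomials are dense in $L^2[0,1]$, so the $g^{(j)}$, $j\ge0$, have dense span in $\mathcal H$. Those with $j\ge1$ are orthogonal to $g$. They therefore have dense span in $\mathcal H_0=\{e\in\mathcal H:\int e=0\}$.

Now let $k=\sum_{j\ge1}c_j\psi^{(j)}$ be a finite sum, where $\psi$ is a smooth density supported in $[0,w_1]$. As $w_1\to0$ we have $k*g\to\sum c_jg^{(j)}$ in $\mathcal H$. So the functions $k*g$, with $k$ bounded, supported in $[0,w]$ and of integral zero, are dense in $\mathcal H_0$.

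For such a $k$ and small $\delta$, let $f_\delta$ be the density of $Y$ when the parameters are $(p+\delta,b+\delta)$ and $W$ has density $u_0+\delta k$. Each ratio $g^{(j)}/g$ is bounded, so
$$f_\delta-f_0=\delta\,[e_0+\mathcal T(k*g)]+O(\delta^2)\quad\text{in }\mathcal H.$$
Here $e_0\in\mathcal H_0$ does not depend on $k$, while the remainder may.

Given $\epsilon>0$, choose $k$ so that $k*g$ is close to $-\mathcal T^{-1}e_0$ and the bracket has norm at most $\epsilon$. Since $f_0\ge cg$, we obtain $\chi^2\le C_3^2\epsilon^2\delta^2$ for all small $\delta$, with $C_3$ independent of $\epsilon$. Taking $\delta=1/(C_3\epsilon\sqrt n)$ gives $\liminf_n\sqrt n\,R_n\ge c/\epsilon$. Since $\epsilon$ was arbitrary, $\sqrt n\,R_n\to\infty$. ∎
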